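# A short proof of the higher-order necessary conditions for Henig-proper efficiency in terms of variational sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The higher-order necessary condition of Khanh and Tuan for local Henig-proper efficiency, in normed spaces ordered by cones with nonempty interiors, is proved by adding inequalities. Each term of an expansion is bounded by one multiple of the base point, and no tangent cone is needed. As in the original proof, the directions are taken in the conical hulls appearing in the condition. The original wording also admits boundary directions outside these hulls, and an example shows that it is then false. We determine exactly for which directions it is true. For directions in the corresponding hulls, the same inequality yields the conditions with variational sets of type 2 and those for strong Henig-proper and λ-proper efficiency.

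**Key words** Higher-order variational sets · Necessary optimality conditions · Set-valued vector optimization · Local Henig-proper efficiency · Envelope-like effect

**Mathematics Subject Classification** 49J52 · 90C29 · 90C46

## 1 Introduction

Higher-order approximations of sets have served in optimality conditions since Hoffmann and Kornstaedt (1978); see Penot (2017) and Gorokhovik (2022) for later accounts. For set-valued mappings, Khanh and Tuan (2008) defined two types of variational sets, which contain the values of the usual derivatives. Their main theorem is a necessary condition of arbitrary order for the proper efficiency of Henig (1982). Calculus rules for these sets were given by Anh et al. (2011), and conditions of a similar kind with radial sets by Anh and Khanh (2014).

The proof of Khanh and Tuan starts from a formula of Jiménez and Novo (2003) for the interior tangent cone of a convex set, and deduces a first-order lemma from it. The higher-order expansions of the objective and of the constraint are then each regrouped and rescaled into a first-order difference quotient, to which that lemma applies. We know of no later simplification.

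The first aim of this note is to replace all these steps by one inequality, valid at every order. We keep the outer plan of Khanh and Tuan: argue by contradiction, expanding the objective around its first direction and the constraint around its reference value. The elementary fact behind the inequality is the familiar description of the radial cone of a convex cone $K$ at $a$ as $K+\mathbb Ra$ (see Bonnans and Shapiro 2000).

The second aim concerns the statement itself. Khanh and Tuan place the directions on the *boundaries* of certain conical hulls, whereas their proof uses that the directions *belong to* these hulls. If the hulls are closed, as for polyhedral cones, the first property implies the second, and Theorem 1 below contains their theorem verbatim. In general their wording cannot be proved, because it is false (Example 1). The cause is the envelope-like effect of Kawasaki (1988), studied further by Cominetti (1990) and, for set-valued problems, by Khanh and Tung (2015). Theorem 3 proves the statement for all directions for which it is true and refutes it for all others. We do not revisit the sufficient conditions of Khanh and Tuan.

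Section 2 recalls the variational sets. Section 3 contains the proof, the treatment of the remaining directions, and the consequences. The numbering and wording of results quoted from Khanh and Tuan (2008) are those of the authors' manuscript.

In what follows $X$, $Y\neq\{0\}$ and $Z$ are real normed spaces, and $C\subseteq Y$, $D\subseteq Z$ are closed convex cones with nonempty interiors. We write $d(\cdot,Q)$ for the distance to a set $Q$, and
$$\operatorname{cone}Q=\{\alpha q\mid \alpha\ge0,\ q\in Q\},\qquad \operatorname{cone}_+Q=\{\alpha q\mid \alpha>0,\ q\in Q\}.$$
For a convex cone $K$, let $K^*$ be its positive polar cone and put $K(a)=\operatorname{cone}(K+a)$. If $K$ has nonempty interior, $a\le b$ means $b-a\in K$, and $a<b$ means $b-a\in\operatorname{int}K$. Such inequalities can be added and multiplied by positive numbers. A sum is strict as soon as one of its terms is, since $K+\operatorname{int}K\subseteq\operatorname{int}K$.

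## 2 Higher-order variational sets

Let $E$ be a normed space, $M:X\to2^E$, $e_0\in M(x_0)$, $m\ge1$ and $e_1,\dots,e_{m-1}\in E$. We give the definitions of Khanh and Tuan (2008) in sequential form.

**Definition 1** A vector $e$ belongs to the *variational set of type 1*, $V^m(M,x_0,e_0,e_1,\dots,e_{m-1})$, if there are $x_n\to x_0$, $t_n\to0^+$ and $w_n\to e$ with
$$e_0+\sum_{i=1}^{m-1}t_n^ie_i+t_n^mw_n\in M(x_n).$$

**Definition 2** A vector $e$ belongs to the *variational set of type 2*, $W^m(M,x_0,e_0,e_1,\dots,e_{m-1})$, if there are $x_n\to x_0$, $t_n\to0^+$ and $w_n\to e$ with
$$\sum_{i=1}^{m-1}t_n^{i-1}e_i+t_n^{m-1}w_n\in\operatorname{cone}_+(M(x_n)-e_0).$$

**Remark 1** Replacing $t_n$ by $t_n^2$ shows that $V^2(M,x_0,e_0,0)=V^1(M,x_0,e_0)$. Since $\operatorname{cone}_+$ absorbs positive factors, also $W^2(M,x_0,e_0,0)=W^1(M,x_0,e_0)$.

## 3 Higher-order necessary conditions for local proper efficiency

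Given $S\subseteq X$, $F:S\to2^Y$ and $G:S\to2^Z$, consider
$$\text{(P)}\qquad \min F(x)\quad\text{subject to}\quad x\in S,\ \ G(x)\cap-D\ne\emptyset .$$
Let $A$ be the feasible set, and put $(F,G)_+(x)=(F(x)+C)\times(G(x)+D)$ for $x\in S$.

**Definition 3** (Henig 1982) Let $x_0\in A$ and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is *local Henig-properly efficient*, with cone $H$, if $H\subseteq Y$ is a pointed convex cone, $C\setminus\{0\}\subseteq\operatorname{int}H$, and for some neighborhood $U$ of $x_0$,
$$(F(A\cap U)-y_0)\cap-H=\{0\}.$$

Put $K=\operatorname{cl}H$. We have $\operatorname{int}K=\operatorname{int}H$, since $H$ is convex with nonempty interior, and $0\notin\operatorname{int}H$, since $H$ is pointed. Hence
$$C\subseteq K,\qquad (F(A\cap U)-y_0)\cap-\operatorname{int}K=\emptyset. \tag{1}$$
We order $Y$ by $K$ and $Z$ by $D$. Given $z_0\in G(x_0)\cap-D$ and directions $(u_i,v_i)\in Y\times Z$, we abbreviate
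$$V^m=V^m\big((F,G)_+,x_0,(y_0,z_0),(u_1,v_1),\dots,(u_{m-1},v_{m-1})\big),$$
and similarly for $W^m$.

### 3.1 Henig-proper efficiency

**Lemma 1** *Let $K$ be any convex cone with nonempty interior in a normed space. Let $k\ge1$, $a\le0$, $b_1,\dots,b_{k-1}\in-K(a)$, $t_n\to0^+$ and $w_n\to b\in-\operatorname{int}K(a)$. Then, for large $n$,*
$$a+\sum_{i=1}^{k-1}t_n^ib_i+t_n^kw_n<0 .$$

*Proof* An element $-\alpha(c+a)$ of $-K(a)$ is $\le-sa$ for every $s\ge\alpha$, because $c\ge0$ and $-a\ge0$. Take $e>0$ so small that $b+e\in-K(a)$. For one sufficiently large $s$ we then have $b_i\le-sa$ for all $i$, and $b<b+e\le-sa$. Thus $w_n<-sa$ for large $n$. Adding these inequalities gives, for large $n$,
$$a+\sum_{i=1}^{k-1}t_n^ib_i+t_n^kw_n<\big(1-s(t_n+\dots+t_n^k)\big)a\le0. \qquad\square$$

**Theorem 1** *Let $(x_0,y_0)$ be a local Henig-properly efficient pair of* (P) *with cone $H$. Let $K=\operatorname{cl}H$ and $z_0\in G(x_0)\cap-D$. Then*

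(a) $V^1\cap-\operatorname{int}(K\times D(z_0))=\emptyset$;

(b) *if $m\ge2$ and*
$$u_1\in-K,\qquad u_2,\dots,u_{m-1}\in-K(u_1),\qquad v_1,\dots,v_{m-1}\in-D(z_0), \tag{2}$$
*then*
$$V^m\cap-\operatorname{int}\big(K(u_1)\times D(z_0)\big)=\emptyset. \tag{3}$$

*Proof* By Remark 1, (a) is the case $m=2$, $(u_1,v_1)=(0,0)$ of (b). Suppose that $(y,z)$ lies in the intersection in (3). Definition 1 provides $x_n\to x_0$, $t_n\to0^+$, $(y_n',z_n')\to(y,z)$ and $(y_n,z_n)\in(F,G)_+(x_n)$ with
$$\frac{y_n-y_0}{t_n}=u_1+\sum_{i=1}^{m-2}t_n^iu_{i+1}+t_n^{m-1}y_n',\qquad z_n=z_0+\sum_{i=1}^{m-1}t_n^iv_i+t_n^mz_n'. \tag{4}$$
Apply Lemma 1 to the first sum with the cone $K$ and $a=u_1$, and to the second with the cone $D$ and $a=z_0$. For large $n$ we obtain
$$y_n<y_0,\qquad z_n<0. \tag{5}$$
Since $C\subseteq K$, some point of $F(x_n)$ is $\le y_n<y_0$. Likewise some point of $G(x_n)$ is $\le z_n<0$, so $x_n\in A\cap U$ for large $n$. This contradicts (1). $\square$

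**Remark 2** In Theorem 1(b) of Khanh and Tuan (2008) the conclusion is (3), and the hypothesis reads
$$\begin{aligned}(u_1,v_1)&\in V^1\cap-\operatorname{bd}(K\times D(z_0)),\\ (u_i,v_i)&\in V^i\cap-\operatorname{bd}(K(u_1)\times D(z_0)),\quad 2\le i\le m-1.\end{aligned} \tag{6}$$
Their proof passes from (6) to (2) when it writes $u_i=-\alpha_i(h_i+u_1)$ and $v_i=-\beta_i(d_i+z_0)$ with $h_i\in K$, $d_i\in D$. This passage is valid if $K(u_1)$ and $D(z_0)$ are closed. Theorem 1 thus gives everything that their argument establishes. The directions satisfying (6) but not (2) are settled in Section 3.2.

**Theorem 2** *Let $x_0,y_0,z_0$ and $K$ be as in Theorem 1. Then*

(a) $W^1\cap-\operatorname{int}(K\times D)=\emptyset$;

(b) *if $m\ge2$, $(u_1,v_1)\in-(K\times D)$ and $(u_i,v_i)\in-(K(u_1)\times D(v_1))$ for $2\le i\le m-1$, then*
$$W^m\cap-\operatorname{int}\big(K(u_1)\times D(v_1)\big)=\emptyset .$$

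*Proof* By Remark 1 it is enough to treat (b). A point $w$ of the intersection yields $x_n\to x_0$, $t_n\to0^+$, $r_n>0$, $w_n\to w$ and $(y_n,z_n)\in(F,G)_+(x_n)$ with
$$r_n(y_n-y_0,\,z_n-z_0)=(u_1,v_1)+\sum_{i=1}^{m-2}t_n^i(u_{i+1},v_{i+1})+t_n^{m-1}w_n .$$
Lemma 1, applied to each component, gives $y_n<y_0$ and $z_n<z_0\le0$ for large $n$. This is (5), which contradicts (1) as before. $\square$

### 3.2 Directions outside the conical hulls

Hypothesis (6) does not imply (3), even for a polynomial objective and an affine constraint.

**Example 1** Let $S=X=\mathbb R^2$, $Y=\mathbb R$, $C=H=K=\mathbb R_+$, $Z=\mathbb R^3$, and
$$D=\{(a,b,c)\mid a\ge0,\ c\ge0,\ ac\ge b^2\},$$
$$F(\xi,\eta)=\{\eta-\xi^2\},\qquad G(\xi,\eta)=\{-(1,\xi,\eta)\}.$$
Then $A=\{\eta\ge\xi^2\}$ and $F(A)=\mathbb R_+$. So $x_0=(0,0)$ and $y_0=0$ form a Henig-properly efficient pair. Here $z_0=(-1,0,0)$ and
$$D(z_0)=\{c>0\}\cup\{b=c=0\}.$$
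At the point $(2t,t^2)$ the value of $(F,G)$ is
$$(0,z_0)+t\,\big(0,(0,-2,0)\big)+t^2\big(-3,(0,0,-1)\big).$$
Hence $(u_1,v_1)=(0,(0,-2,0))$ belongs to $V^1\cap-\operatorname{bd}(K\times D(z_0))$, so (6) holds with $m=2$. However,
$$(-3,(0,0,-1))\in V^2\cap-\operatorname{int}(K(u_1)\times D(z_0)),$$
so (3) fails. Note that $v_1\notin-D(z_0)$.

The next theorem decides every remaining case. Its part (a) is in the spirit of the stability of second-order tangent sets under addition of tangent directions (Cominetti 1990).

**Theorem 3** *Fix $C$, $D$, a cone $H$ as in Definition 3, and $K=\operatorname{cl}H$. Fix also $z_0\in-D$, $m\ge2$ and directions $(u_i,v_i)$, $1\le i\le m-1$, with $u_1\in-K$. Put*
$$p(t)=\sum_{i=1}^{m-1}t^{i-1}u_i,\qquad q(t)=z_0+\sum_{i=1}^{m-1}t^iv_i,$$
*and consider the condition*
$$d(p(t),-K)=o(t^{m-1})\quad\text{and}\quad d(q(t),-D)=o(t^m)\qquad\text{as }t\to0^+. \tag{7}$$

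(a) *If* (7) *holds, then* (3) *holds for every problem* (P) *and every local Henig-properly efficient pair $(x_0,y_0)$ with cone $H$ such that $z_0\in G(x_0)$.*

(b) *If* (7) *fails, there are such a problem and such a pair for which $(u_i,v_i)\in V^i$ for $1\le i\le m-1$, but* (3) *fails.*

*Proof* (a) In the proof of Theorem 1, only the step from (4) to (5) needs a new argument. By (4) and (7) we can write $z_n=q_n+t_n^mw_n$ with $q_n\le0$, $q_n\to z_0$ and $w_n\to z$. As in Lemma 1, $z<-sz_0$ for some $s\ge0$. So, for large $n$, we have $w_n<-sq_n$ and
$$z_n<(1-st_n^m)\,q_n\le0 .$$
The same argument with $K,p,u_1,m-1$ in place of $D,q,z_0,m$ gives $(y_n-y_0)/t_n<0$.

(b) There are $\varepsilon>0$ and $t_n\to0^+$ such that, for each $n$,
$$d(p(t_n),-K)>\varepsilon t_n^{m-1}\quad\text{or}\quad d(q(t_n),-D)>\varepsilon t_n^m .$$
Choose $y<0$ and $z<0$ of norm at most $\varepsilon$. On $S=\{0,t_1,t_2,\dots\}\subseteq X=\mathbb R$ define
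$$F(t)=\{tp(t)+t^my\},\qquad G(t)=\{q(t)+t^mz\}.$$
For each $n$, either $F(t_n)$ misses $-K$ or $G(t_n)$ misses $-D$. Thus $(x_0,y_0)=(0,0)$ is Henig-properly efficient with cone $H$, and $G(0)=\{z_0\}$. Taking $x_n=t_n$ in Definition 1 shows that $(u_i,v_i)\in V^i$ for $1\le i\le m-1$ and that $(y,z)\in V^m$. Finally, $K\subseteq K(u_1)$ and $D\subseteq D(z_0)$, so $(y,z)$ violates (3). $\square$

Hypothesis (6) forces $u_1\in-K$, and its boundary conditions involve only the cones, $z_0$ and the directions. Therefore, for given data satisfying these boundary conditions, the implication (6) ⇒ (3) is valid for all problems if and only if (7) holds.

### 3.3 Other kinds of proper efficiency and Lagrange multiplier forms

The proofs of Theorems 1 and 2 use only that $K$ is a convex cone satisfying (1). Viewing proper efficiency as weak efficiency for a larger cone is a standard device (see Ha 2010), and here it gives two more cases at once.

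**Corollary 1** *Let $x_0\in A$, $y_0\in F(x_0)$, $z_0\in G(x_0)\cap-D$, and let $U$ be a neighborhood of $x_0$. Assertions* (a) *and* (b) *of Theorems 1 and 2 hold in each of the following cases.*

(i) *(Strong Henig-proper efficiency) $C$ has a convex base $B$, $0<\varepsilon<d(0,B)$, and $F(A\cap U)-y_0$ misses $-\operatorname{int}C_\varepsilon(B)$. Here $C_\varepsilon(B)=\operatorname{cone}(B+\varepsilon B_Y)$, $B_Y$ is the closed unit ball, and $K=\operatorname{cl}C_\varepsilon(B)$.*

(ii) *(λ-proper efficiency) $\lambda\in C^*\setminus\{0\}$ is nonnegative on $F(A\cap U)-y_0$, and $K=\{y\mid\langle\lambda,y\rangle\ge0\}$.*

*Proof* In both cases $K$ is a convex cone containing $C$. Its interior is $\operatorname{int}C_\varepsilon(B)$ in case (i) and $\{y\mid\langle\lambda,y\rangle>0\}$ in case (ii). So (1) holds. $\square$

Since $C\subseteq K\subseteq K(u_1)$ and $C(u_1)\subseteq K(u_1)$, case (ii) contains Theorems 7 and 8 of Khanh and Tuan (2008). Case (i) contains their Theorems 4 and 5 whenever the $v_i$ lie in the hulls required in Theorems 1 and 2 above.

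**Corollary 2** *Under the assumptions of Theorem 1*(b)*, for each $(y,z)\in V^m$ there is a nonzero $(h^*,d^*)\in H^*\times D^*$ with*
$$\langle h^*,u_1\rangle=\langle d^*,z_0\rangle=0,\qquad \langle h^*,y\rangle+\langle d^*,z\rangle\ge0 .$$

*Proof* By (3), $(y,z)$ can be separated from the nonempty open convex set $-\operatorname{int}(K(u_1)\times D(z_0))$. This gives a nonzero $(h^*,d^*)$ that is nonnegative at $(y,z)$ and on $K(u_1)\times D(z_0)$. It remains to note that $K(u_1)$ contains $H$ and $\pm u_1$, and that $D(z_0)$ contains $D$ and $\pm z_0$. $\square$
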